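\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,geometry,hyperref}

\newcommand{\bl}[1]{{\mathbf #1}}
\newcommand{\bs}[1]{{\boldsymbol #1}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\E}{{\rm E}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A Lee--Yang theorem for the extended rank likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The extended rank likelihood permits regression with any type of ordinal outcome, but it is an $n$-dimensional integral rather than a product of $n$ terms, which makes it hard to expand and to compute. We prove that it has no complex zeros near real parameter values, whatever the ranks and ties in the data. For logistic errors it is nonzero whenever the imaginary parts of the latent means are smaller than $\pi/2$. For normal errors and real parts bounded by $M$, it is nonzero whenever they are smaller than $c/(M+\sqrt{\log n})$, and the dependence on $M$ is sharp up to logarithmic factors. For these two models it follows that the derivatives of the log likelihood, of all orders, obey bounds like those for a sum of $n$ smooth terms. It also follows that the likelihood can be evaluated deterministically to relative error $\epsilon$, and the latent data simulated to total variation error $\epsilon$, in a number of arithmetic operations equal to $n$ times a polynomial in $M$ and $\log(n/\epsilon)$. For normal errors and a normal prior, independent approximate posterior draws also have cost nearly linear in $n$, with polynomial dependence on the number of features and on bounds for the features and the posterior mode. The main step of the proof is to run a two-block Gibbs sampler in the complex plane.

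\smallskip
\noindent\textit{Keywords:} cumulant, Laplace approximation, marginal likelihood, ordinal data, orthoscheme probability, proportional odds, starlike function, transformation model, zero-free region.
\end{abstract}

\section{Introduction}

Much of the convenience of likelihood methods in regression comes from the fact that the log likelihood is a sum of $n$ simple terms. A sum can be evaluated in one pass through the data. Its derivatives of every order are of size $n$, which is the basis of Taylor expansions, Laplace approximations and higher-order asymptotics.

Neither property is apparent for likelihoods based on ranks. In the monotonically transformed linear model, the outcomes are $Y_i=G(Z_i)$, where $Z_i=\bl x_i^\top\bs\beta+e_i$ and $G$ is an unknown non-decreasing function. The extended rank likelihood (ERL) is the probability, as a function of $\bs\beta$, that $Z_1,\ldots,Z_n$ are ordered consistently with the observed outcomes \citep{pettitt82,pettitt84,hoff07}. It is free of $G$, and \citet{hoffbasu} propose it as a single method for continuous, discrete and mixed outcomes. However, it is a high-dimensional integral. For their rainfall data it is the normal measure of a cone in $\mathbb R^{3652}$, defined by 1097 ordered groups of tied observations. Such probabilities are tiny (without ties, the value at $\bs\beta=\bl 0$ is $1/n!$), so only approximations with small relative error are of any use.

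There is a closed form for untied data with extreme value errors, where the rank likelihood is that of the Cox model \citep{kp73}. For other errors, \citet{pettitt82} used an approximation near $\bs\beta=\bl 0$ and \citet{doksum87} used simulation. \citet{miwa03} computed normal ordering probabilities by recursive integration. Their cost is linear in $n$ for a fixed grid, but a fixed grid does not come with control of the relative error as $n$ grows. Methods for general constrained normal distributions include sequential Monte Carlo \citep{ridgway16} and the randomized algorithm of \citet{cv18}, which uses about $n^3$ membership queries for a convex set containing the unit ball. \citet{hoffbasu} avoid evaluating the ERL by updating the latent variables one at a time in a Gibbs sampler. Related samplers for ordinal regression degenerate as $n$ grows, and with four or more categories they do so even after a rescaling step is added \citep{kamatani14}.

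The analytic results that we know of concern the quadratic part of the log likelihood. Local asymptotic normality of the ranks of continuous data was established by \citet{br97} for transformation models and by \citet{hnw14} for Gaussian copulas. \citet{hoffbasu} bound the second derivative of the log ERL for arbitrary data, and prove efficiency for binary data by reducing the ERL to a one-dimensional integral.

In this article we show that, with normal or logistic errors and latent means of moderate size, the log ERL has both of the conveniences of a sum, up to logarithmic factors. The results hold for every outcome vector, and the data need not come from the model. They all follow from one fact: the ERL has no zeros in a complex neighborhood of the real latent means. The width of this neighborhood is constant for logistic errors, and of order $1/\sqrt{\log n}$ for normal errors and bounded means. In statistical physics, such a statement expresses the absence of a phase transition \citep{leeyang52}. Zero-free regions are a known route to limit theorems \citep{lprs16} and to approximation algorithms \citep{barvinok16}, but we are not aware of an earlier one for ordering probabilities with these error distributions.

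In the next section we state the zero-free theorem and the result on conformal maps that underlies it. Section 3 derives bounds on all derivatives of the log ERL and an error bound for the Laplace approximation. Section 4 gives algorithms for evaluation and simulation whose cost is nearly linear in $n$ and polynomial in the size of the latent means. An example in Section 5 shows that for normal errors the zero-free region must shrink as the means grow. Section 6 discusses limitations, and the appendix contains the proofs.

\section{Zeros of the extended rank likelihood}

\subsection{The zero-free region}

Let $n\geq 2$ and let $\bl y\in\mathbb R^n$ have $K$ distinct values. We call the sets $I_1,\ldots,I_K$ of indices sharing a value the \emph{categories}, and list them from the lowest value to the highest. Thus $K=2$ for binary data and $K=n$ for data without ties. Let
\[
S=\{\bl z\in\mathbb R^n: z_i<z_j\text{ whenever }y_i<y_j\}.
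\]
If the errors $e_i$ are independent with density $f$ and distribution function $F$, the ERL is $L(\bl X\bs\beta)$, where $\bl X\in\mathbb R^{n\times p}$ is the design matrix and
\begin{equation}\label{eq:L}
L(\bs\mu)=\int_S\prod_{i=1}^n f(z_i-\mu_i)\,d\bl z .
\end{equation}
We study $L$ as a function of all $n$ latent means, so the results apply to any design. The standard normal density $f=\phi$ gives the model of \citet{hoffbasu}, and the logistic distribution $F(z)=e^z/(1+e^z)$ gives the proportional odds model. In the first case (\ref{eq:L}) is analytic on $\mathbb C^n$, and in the second it is analytic where $\max_i|\im\mu_i|<\pi$.

\begin{theorem}\label{thm:main}
The following hold for every $n\geq2$ and every $\bl y\in\mathbb R^n$.
\begin{itemize}
\item[(a)] For logistic errors, $L(\bs\mu)\neq0$ whenever $|\im\mu_i|<\pi/2$ for all $i$.
\item[(b)] For normal errors, there is an absolute constant $c_0>0$ such that, for any $M\geq0$, $L(\bs\mu)\neq0$ whenever
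\[
|\re\mu_i|\leq M\quad\text{and}\quad|\im\mu_i|\leq\frac{c_0}{M+\sqrt{\log n}}\qquad\text{for all }i .
\]
\end{itemize}
\end{theorem}

Part (a) says that the proportional odds ERL is nonzero whenever all the odds $e^{\mu_i}$ have positive real part. To see what is involved in part (b), let $\bs Z\sim N_n(\bs\mu,\bl I_n)$, with $\bs\mu$ and $\bl w$ real. Then
\[
L(\bs\mu+\mathrm i\bl w)=L(\bs\mu)\,e^{\|\bl w\|^2/2}\,\E[e^{\mathrm i\bl w^\top(\bs Z-\bs\mu)}\mid\bs Z\in S].
\]
Lemma 2 of \citet{hoffbasu} states that ${\rm Var}[\bs Z\mid\bs Z\in S]\preceq\bl I_n$, which shows that this characteristic function is nonzero when $\|\bl w\|\leq1$. For bounded means, Theorem \ref{thm:main} allows $\|\bl w\|$ to be of order $\sqrt{n/\log n}$. In that range the integrand can oscillate rapidly, and the theorem says that the cancellation is never complete.

\subsection{Ordering probabilities on an interval}

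We obtain Theorem \ref{thm:main} by confining the latent variables to an interval and then letting the endpoints be complex. Let $D\neq\mathbb C$ be a convex open set and let $g_1,\ldots,g_n$ be analytic on $D$. For $J\subset\{1,\ldots,n\}$, let $S_J\subset\mathbb R^J$ be defined as $S$ is, using only the outcomes in $J$. For $a,b\in D$ put
\begin{equation}\label{eq:W}
W_J(a,b)=(b-a)^{|J|}\int_{S_J\cap(0,1)^J}\prod_{i\in J}g_i'\{a+(b-a)\xi_i\}\,d\bs\xi ,
\end{equation}
with $W_\emptyset=1$. We omit the subscript when $J=\{1,\ldots,n\}$. If $g_i(z)=F(z-\mu_i)$, all arguments are real and $a<b$, then $W_J(a,b)$ is the probability that the latent variables in $J$ are correctly ordered and lie in $(a,b)$.

These functions can be built up by two rules. If $J$ lies within one category, then
\begin{equation}\label{eq:parallel}
W_J(a,b)=\prod_{i\in J}\{g_i(b)-g_i(a)\}.
\end{equation}
If $J$ is the union of nonempty sets $J_1$ and $J_2$, and every outcome in $J_1$ is below every outcome in $J_2$, then integrating over the largest coordinate in $J_1$ gives
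\begin{equation}\label{eq:series}
W_J(a,b)=\int_a^b W_{J_2}(s,b)\,\partial_sW_{J_1}(a,s)\,ds .
\end{equation}
Both rules follow from Fubini's theorem on the segment from $a$ to $b$, so they hold for complex arguments.

\begin{theorem}\label{thm:conformal}
Suppose that each $g_i$ maps $D$ one-to-one onto a convex set. Then for every nonempty $J$ and all distinct $a,b\in D$,
\[
W_J(a,b)\neq0\quad\text{and}\quad\partial_bW_J(a,b)\neq0 .
\]
Moreover, if $j\in J$ and $y_j=\max_{i\in J}y_i$, then $g_j(b)-W_J(a,b)/W_{J\setminus j}(a,b)$ lies in the closure of $g_j(D)$.
\end{theorem}

The difficulty is to find a property that implies non-vanishing and is preserved by both (\ref{eq:parallel}) and (\ref{eq:series}). The following one works.

\begin{definition}
Let $\Delta$ be an open disc centered at the origin. A function $u$ is \emph{starlike about} $a\in\Delta$ if it is analytic near the closure of $\Delta$, has $a$ as its only zero in that closure, and satisfies $\re\{su'(s)/u(s)\}\geq0$ on the boundary of $\Delta$.
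\end{definition}

\begin{lemma}\label{lem:gibbs}
Let $a$ and $b$ be distinct points of $\Delta$. Let $u$ be starlike about $a$, and let $v$ be either starlike about $b$ or identically one. Then $u'\neq0$ on $\Delta\setminus\{a\}$, and $\int_a^bvu'\,ds\neq0$. For every bounded analytic function $\kappa$ on $\Delta$, the ratio
\[
\int_a^b\kappa\,v\,u'\,ds\Big/\int_a^bv\,u'\,ds
\]
lies in the closed convex hull of $\kappa(\Delta)$.
\end{lemma}

The proof has a statistical interpretation. In the real case of (\ref{eq:series}), $u=W_{J_1}(a,\cdot)$ is proportional to the distribution function of the maximum of the lower group, and $v=W_{J_2}(\cdot,b)$ to the survival function of the minimum of the upper group. A Gibbs sampler for these two variables, given that the first is below the second, alternates the maps $s\mapsto u^{-1}\{tu(s)\}$ and $s\mapsto v^{-1}\{tv(s)\}$ with independent uniform values of $t$. For starlike functions these maps send the disc into itself. The sampler can therefore be run in the complex plane, and it turns an oscillatory integral into an ordinary average.

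The averaging along a single starlike map, which is the case $v=1$, is classical in geometric function theory; see \citet{libera65}. The use of a Markov chain to exclude zeros appears in \citet{lwyy24}, who give complex transition weights to a chain on a finite set. Here the transition probabilities remain positive and the states become complex.

To apply Theorem \ref{thm:conformal} we need one domain that all of the shifted distribution functions map onto convex sets.

\begin{definition}
A density $f=e^{-U}$ is \emph{regular} if $U$ extends analytically to a neighborhood of the strip $|\im z|\leq1$ and there is a constant $A\geq1$ such that, in this strip, $|U'(z)|\leq A(1+|\re z|)$, and $\im U'(z)>0$ whenever $\im z>0$.
\end{definition}

Regular densities are log-concave. The normal and logistic densities are regular with $A=1$, since $U'(z)$ equals $z$ and $\tanh(z/2)$ respectively.

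\begin{lemma}\label{lem:domain}
Let $f$ be regular, $B\geq1$ and $\sigma=1/(4AB)$. Let $D_B$ be the set of complex numbers at distance less than $\sigma$ from $[-B,B]$. If $|\re\mu|\leq B$ and $|\im\mu|<\sigma$, then $F(\cdot-\mu)$ maps $D_B$ one-to-one onto a convex set.
\end{lemma}

Finally, a short interval contains the latent variables with high probability, no matter how unlikely the observed ordering is.

\begin{lemma}\label{lem:tail}
Let $f$ be regular, let $\bs\mu\in[-M,M]^n$ and $Z_i=\mu_i+e_i$, and let $T$ be a nonempty open interval, possibly $\mathbb R$. Then for every $t$,
\begin{align*}
\Pr(\max_iZ_i>t\mid\bs Z\in S\cap T^n)&\leq n\Pr(e_1+M>t\mid e_1+M\in T),\\
\Pr(\min_iZ_i<t\mid\bs Z\in S\cap T^n)&\leq n\Pr(e_1-M<t\mid e_1-M\in T).
\end{align*}
\end{lemma}

\section{Rank-based expansions}

Let $l=\log L$. In this section the errors are logistic or normal. We put $\rho=\pi/2$ in the logistic case, and $\rho=c_1/(M+\sqrt{\log n})$ in the normal case, where $c_1>0$ is a sufficiently small absolute constant.

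\begin{corollary}\label{cor:deriv}
For every $\bl y$, every $\bs\mu\in[-M,M]^n$, every $\bl w\in\mathbb R^n$ and every $m\geq2$,
\[
\left|\frac{d^m}{dt^m}\,l(\bs\mu+t\bl w)\Big|_{t=0}\right|\leq m!\,\|\bl w\|^2\left(\frac{\|\bl w\|_\infty}{\rho}\right)^{m-2}.
\]
If $\|\bl w\|_\infty\leq\rho/2$, then $l(\bs\mu+\bl w)$ differs from its Taylor polynomial of degree $m$ about $\bs\mu$ by at most $2\|\bl w\|^2(\|\bl w\|_\infty/\rho)^{m-1}$.
\end{corollary}

This is the form of bound one would have if $l$ were a sum of $n$ terms, the $i$th being an analytic function of $\mu_i$ alone. For normal errors and $m\geq3$, the derivative above is the $m$th cumulant of $\bl w^\top\bs Z$ given $\bs Z\in S$. The corollary thus supplements the variance inequality of \citet{hoffbasu} with a bound on every higher cumulant.

Taking $\bs\mu=\bl X\bs\beta$ and $\bl w=\bl X\bl b$ gives expansions of the log ERL in the regression coefficients. For example, suppose that $\|\bs\beta\|$ and the $\|\bl x_i\|$ are bounded and $\|\bl b\|=O(n^{-1/2})$. Then the term of degree $m$ is $O\{(n\rho^2)^{-(m-2)/2}\}$, uniformly over all orderings and patterns of ties. Arguments that rest on such bounds can now be applied to the ERL. We illustrate with the Laplace approximation \citep{tk86}. For the prior distribution $\bs\beta\sim N_p(\bl 0,\tau^2\bl I_p)$, the posterior density is proportional to $e^{-\psi}$, where
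\begin{equation}\label{eq:psi}
\psi(\bs\beta)=-l(\bl X\bs\beta)+\|\bs\beta\|^2/(2\tau^2).
\end{equation}
Let $\hat{\bs\beta}$ be the posterior mode and let $\bl H=\nabla^2\psi(\hat{\bs\beta})$.

\begin{corollary}\label{cor:laplace}
Fix $p$, $M$ and $\gamma>0$. Suppose that $\|\bl x_i\|\leq M$ and $|\bl x_i^\top\hat{\bs\beta}|\leq M$ for all $i$, and that $\bl H\succeq\gamma n\bl I_p$. Then as $n\to\infty$, uniformly over all datasets satisfying these conditions,
\[
\int e^{-\psi(\bs\beta)}d\bs\beta=(2\pi)^{p/2}|\bl H|^{-1/2}e^{-\psi(\hat{\bs\beta})}\left\{1+O\left(\frac1{n\rho^2}\right)\right\},
\]
and the posterior mean is within $O\{1/(n\rho)\}$ of $\hat{\bs\beta}$.
\end{corollary}

The relative error is the usual $O(1/n)$ for logistic errors and is $O(\log n/n)$ for normal errors. The number of categories plays no role.

\section{Rank-based computation}

\subsection{Evaluating the likelihood}

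We count real arithmetic operations. A comparison, a uniform random number, and an evaluation of an elementary function or of $f$, $F$ or $F^{-1}$ each count as one operation.

\begin{theorem}\label{thm:algorithm}
Let $f$ be regular, $\bs\mu\in[-M,M]^n$ and $0<\epsilon<1/2$. Let $B\geq\max(2,M)$ satisfy $B^2\geq\log(n/\epsilon)$ and $n\Pr(|e_1|>B-M)\leq\epsilon/8$. Then for every $\bl y$,
\begin{itemize}
\item[(a)] $\log L(\bs\mu)$ can be computed to within $\epsilon$, deterministically, in $O(nB^{19})$ operations;
\item[(b)] a vector whose law is within total variation distance $\epsilon$ of the law of $\bs Z$ given $\bs Z\in S$ can be generated in $O(nB^{19})$ expected operations.
\end{itemize}
The implied constants depend only on $f$.
\end{theorem}

One may take $B=M+O\{\sqrt{\log(n/\epsilon)}\}$ for normal errors, and $B=M+O\{\log(n/\epsilon)\}$ for any regular density. When $M$ is at most polylogarithmic in $n$ and $1/\epsilon$ is at most polynomial in $n$, the cost is within a polylogarithmic factor of that of reading the data. We have made no attempt to reduce the exponent of $B$.

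The algorithm works with the functions $h_J$ defined by
\[
\partial_bW_J(a,b)=(b-a)^{|J|-1}e^{h_J(a,b)},
\]
where $g_i=F(\cdot-\mu_i)$. Differentiating (\ref{eq:series}), and writing $s_\xi=a+(b-a)\xi$, gives
\begin{equation}\label{eq:merge}
e^{h_J(a,b)}=\int_0^1\xi^{|J_1|-1}(1-\xi)^{|J_2|-1}\exp\{h_{J_1}(a,s_\xi)+h_{J_2}(s_\xi,b)\}\,d\xi .
\end{equation}
When $J$ is large, $e^{h_J}$ varies over many orders of magnitude. By Theorem \ref{thm:conformal}, however, its logarithm is analytic on a domain that does not depend on $J$. It can therefore be recovered very accurately from its values on a small grid in $[-B,B]^2$. The steps are as follows:
\begin{enumerate}
\item Place the categories, in order, at the leaves of a balanced binary tree, and identify each node with the set $J$ of observations below it.
\item At each leaf, tabulate $h_J$ on a product Chebyshev grid using (\ref{eq:parallel}).
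\item At each other node, tabulate $h_J$ by applying a quadrature rule to (\ref{eq:merge}), with $h_{J_1}$ and $h_{J_2}$ replaced by the polynomial interpolants of their tables.
\item At the root, integrate $\partial_bW(-B,b)$ over $b\in[-B,B]$.
\end{enumerate}
The tree is needed for the error analysis. Interpolation can amplify an existing error, and in a balanced tree this happens about $\log_2K$ times rather than $K$ times. To simulate $\bs Z$ one goes back down the tree, at each node drawing the largest latent value in $J_1$ from the integrand of (\ref{eq:merge}).

\subsection{Posterior simulation}

Once the ERL can be evaluated, the latent variables are no longer needed for simulating $\bs\beta$, and the problem becomes one of sampling a log-concave density in $p$ dimensions.

\begin{theorem}\label{thm:posterior}
Let the errors be normal, let $\bs\beta\sim N_p(\bl 0,\tau^2\bl I_p)$ and let $0<\epsilon<1/2$. Suppose that a number $R\geq1$ is given for which $\tau\|\bl x_i\|\leq R$ for all $i$ and $\|\hat{\bs\beta}\|\leq\tau R$. Then for every $\bl y$ for which this holds, a pair whose law is within total variation distance $\epsilon$ of the law of $(\bs Z,\bs\beta)$ given $\bs Z\in S$ can be generated in at most
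\[
n\,\{p+R+\log(n/\epsilon)\}^{C}
\]
expected operations, where $C$ is an absolute constant.
\end{theorem}

This is the distribution from which \citet{hoffbasu} compute their estimates and Bayesian prediction intervals. The theorem needs no lower bound on the information and no condition on the sizes of the categories, and separate runs give independent draws.

\section{Example}

The region in Theorem \ref{thm:main}(a) does not depend on the real parts of the means, and one might hope for the same with normal errors. The following example rules this out. Let $N$ be even, let $n=2N$, and let there be four categories of size $N/2$. From lowest to highest, give them the latent means
\[
M,\quad-M,\quad M+\delta,\quad-M+\delta,\qquad\text{where }M=\sqrt N(\log N)^2 .
\]
The means of the first two categories strongly contradict their order, so the constraint presses their latent values into one tight cluster. The same happens for the last two. Each cluster then acts as a single observation with variance $1/N$, and the likelihood changes abruptly as $\delta$ passes through zero.

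\begin{theorem}\label{thm:sharp}
For this configuration with normal errors, there is an absolute constant $C$ such that, for all large $N$, the ERL vanishes at some complex $\delta$ with $|\delta|\leq C/\sqrt N$.
\end{theorem}

Since $1/\sqrt N$ is of order $(\log M)^2/M$, the dependence on $M$ in Theorem \ref{thm:main}(b) cannot be improved by more than logarithmic factors.

\section{Discussion}

Using ranks removes the transformation $G$ from a regression problem, at the price of a likelihood that couples all of the observations. For normal and logistic errors and moderate latent means, we have shown that this coupling costs at most logarithmic factors, both in the smoothness of the log likelihood and in the work needed to compute it. Continuous, binary and intermediate data are covered by the same argument. Theorem \ref{thm:algorithm}(b) also applies to the Gaussian copula model of \citet{hoff07}, because after rescaling, the full conditional distribution of a column of latent variables is of the form treated here.

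The results have limitations. The operation counts contain large powers of logarithms and we have not implemented the algorithms, so we make no claim that they are faster than Gibbs sampling at any particular sample size. We have not determined whether the term $\sqrt{\log n}$ in Theorem \ref{thm:main}(b) is necessary. Finally, our bounds describe the likelihood for a given dataset. Higher-order frequentist results, such as Bartlett corrections for rank likelihood ratios, would also require an analysis of the sampling distribution of its derivatives.

\appendix
\section*{Proofs}

We prove the three lemmas first, then the results on zeros and expansions, and last the two algorithmic theorems. The letters $c$ and $C$ denote positive constants whose values may change between occurrences. Unless stated otherwise they depend only on $f$.

\begin{proof}[Proof of Lemma \ref{lem:gibbs}]
The boundary condition says that $\arg u$ is non-decreasing along the circle, a property preserved by M\"obius maps between discs. In studying $u$ alone we may therefore assume that $\Delta$ is the unit disc and $a=0$. If the zero has multiplicity $N$, then $u=w^N$, where $w$ is analytic near the closed disc and has only a simple zero at the origin. The harmonic function $\re\{sw'(s)/w(s)\}$ is nonnegative on the circle and equals one at the origin, so it is positive in $\Delta$. Hence $w$ is one-to-one and $w(\Delta)$ is star-shaped about zero \citep[Theorem 2.10]{duren83}. In particular $u'\neq0$ away from $a$.

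For $t\in[0,1]$ let $\varphi_t=w^{-1}(t^{1/N}w)$. This is an analytic map of $\Delta$ into itself, with $u\circ\varphi_t=tu$. As $t$ increases, $\varphi_t(s)$ traces a path from $a$ to $s$. Integrating along this path shows that for bounded analytic $\kappa$,
\begin{equation}\label{eq:T}
(T_u\kappa)(s):=\int_0^1\kappa\{\varphi_t(s)\}\,dt=\frac1{u(s)}\int_a^s\kappa(z)u'(z)\,dz\qquad(s\neq a).
\end{equation}
Thus $T_u\kappa$ is analytic and takes values in the closed convex hull of $\kappa(\Delta)$. Setting $s=b$ proves the lemma when $v=1$.

Write $\osc(\kappa)$ for the diameter of $\kappa(\Delta)$. Because $w$ is bounded, there is a $t_0>0$ such that $|\varphi_t|\leq1/4$ on $\Delta$ for $t\leq t_0$. Schwarz's lemma gives $|\kappa(z)-\kappa(0)|\leq|z|\osc(\kappa)$, so $\osc(\kappa\circ\varphi_t)\leq\osc(\kappa)/2$ for such $t$. Therefore
\begin{equation}\label{eq:contract}
\osc(T_u\kappa)\leq(1-t_0/2)\osc(\kappa).
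\end{equation}
Both (\ref{eq:T}) and (\ref{eq:contract}) remain true in the original coordinates.

Now let $v$ be starlike about $b$, and define $T_v$ in the same way. Put $\Gamma(\kappa)=\int_a^b\kappa vu'\,ds$. Let $k=T_u\kappa$ and $\tilde k=T_vk$, so that $(uk)'=\kappa u'$ and $(v\tilde k)'=kv'$. Since $uv$ vanishes at both $a$ and $b$, two integrations by parts give
\[
\Gamma(\tilde k)=\int_a^b(v\tilde k)\,u'\,ds=-\int_a^b(uk)\,v'\,ds=\int_a^b\kappa\,u'\,v\,ds=\Gamma(\kappa).
\]
Let $\kappa_m=(T_vT_u)^m\kappa$. The closed convex hulls of the sets $\kappa_m(\Delta)$ are nested, and by (\ref{eq:contract}) their diameters tend to zero. So $\kappa_m$ converges uniformly to a constant $\kappa_\infty$ in the closed convex hull of $\kappa(\Delta)$, and
\[
\Gamma(\kappa)=\lim_m\Gamma(\kappa_m)=\kappa_\infty\Gamma(1).
\]
If $\Gamma(1)$ were zero, then $\Gamma$ would vanish on all polynomials. By the Weierstrass approximation theorem $vu'$ would then vanish on the segment from $a$ to $b$, which is false. Hence $\Gamma(1)\neq0$ and $\Gamma(\kappa)/\Gamma(1)=\kappa_\infty$.
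\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:domain}]
The function $g=F(\cdot-\mu)$ is analytic near the closure of $D_B$, and $g'=e^{-U(\cdot-\mu)}$. Traverse the boundary of $D_B$ counterclockwise at unit speed, with outward normal $\nu$ and curvature $k$. The tangent of the image curve is $\mathrm i\nu g'(z)$, and its argument changes at the rate
\[
k-\re\{\nu\,U'(z-\mu)\}.
\]
On the upper side $k=0$ and $\nu=\mathrm i$, so the rate is $\im U'(z-\mu)$. This is positive because $\im(z-\mu)>0$. On the lower side the rate is $-\im U'(z-\mu)$, which is positive because $U'(\bar z)=\overline{U'(z)}$. On the two semicircular ends $k=4AB$, while $|U'(z-\mu)|\leq A(1+2B+\sigma)<4AB$. The argument of the tangent is therefore continuous and strictly increasing. Its total increase is $2\pi$, since $g'$ has a single-valued logarithm. A closed curve with these properties is a simple convex curve, and by the argument principle $g$ maps $D_B$ one-to-one onto its interior.
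\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:tail}]
Let $p_1$ be the density of $\bs Z$ given $\bs Z\in S\cap T^n$, and let $p_2$ be the same density when every mean equals $M$. The set $S\cap T^n$ is closed under coordinatewise minima and maxima, and a log-concave location family has monotone likelihood ratio. Hence
\[
p_1(\bl z)\,p_2(\bl z')\leq p_1(\bl z\wedge\bl z')\,p_2(\bl z\vee\bl z')\qquad\text{for all }\bl z,\bl z'.
\]
This inequality implies that every increasing event is at least as probable under $p_2$ as under $p_1$ \citep[Theorem 2.2]{kr80}. With equal means the variables are i.i.d.\ given $\bs Z\in T^n$. Their maximum is then independent of their ranks, and hence of the event $\bs Z\in S$. A union bound gives the first inequality, and the second is symmetric.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:conformal}]
By (\ref{eq:W}), $W_J(a,b)/(b-a)^{|J|}$ is analytic and is nonzero when $a=b$. Compose both arguments of $W_J$, and each $g_i$, with a Riemann map from the unit disc onto $D$. This preserves the property just stated and the rules (\ref{eq:parallel}) and (\ref{eq:series}). We use nothing else about $W_J$, so we may work on the unit disc. We show by induction on the number of categories that meet $J$ that
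\begin{itemize}
\item[(i)] $W_J(a,b)\neq0$ for $a\neq b$;
\item[(ii)] $\re\{b\,\partial_bW_J/W_J\}\geq0$ if $|a|<|b|$, and $\re\{a\,\partial_aW_J/W_J\}\geq0$ if $|b|<|a|$.
\end{itemize}
Let $\Delta_r$ be the disc of radius $r<1$. For $a,b\in\Delta_r$, these statements imply that $W_J(a,\cdot)$ is starlike about $a$ and $W_J(\cdot,b)$ is starlike about $b$ on $\Delta_r$.

A one-to-one analytic map $g$ of the unit disc onto a convex set also maps each $\Delta_r$ onto a convex set \citep[Section 2.5]{duren83}. The outward normal of $g(\Delta_{|b|})$ at $g(b)$ has direction $bg'(b)$, so
\[
\re\frac{bg'(b)}{g(b)-g(a)}\geq0\qquad\text{for }|a|<|b| .
\]
This gives (i) and (ii) for a single observation. Both are preserved by products, so they hold when $J$ lies within one category.

Otherwise split $J$ as in (\ref{eq:series}), and abbreviate $W_{J_1}$ and $W_{J_2}$ to $W_1$ and $W_2$. Statement (i) follows from Lemma \ref{lem:gibbs} with $u=W_1(a,\cdot)$ and $v=W_2(\cdot,b)$, on any $\Delta_r$ containing $a$ and $b$.

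For (ii), fix $|a|<|b|=r$. Since $W_2(b,b)=0$, differentiation of (\ref{eq:series}) gives
\[
b\,\partial_bW_J(a,b)=\int_a^b\kappa(s)\,W_2(s,b)\,\partial_sW_1(a,s)\,ds,\qquad\kappa(s)=\frac{b\,\partial_bW_2(s,b)}{W_2(s,b)} .
\]
By the induction hypothesis $\kappa$ is analytic on $\Delta_r$ with $\re\kappa\geq0$. Its only singularity in the unit disc is a simple pole at $b$. For $0<\theta<1$, the function $\kappa(\theta s)$ is bounded on $\Delta_r$. For any $b'\in\Delta_r\setminus\{a\}$, Lemma \ref{lem:gibbs} therefore gives
\[
\re\left\{\frac1{W_J(a,b')}\int_a^{b'}\kappa(\theta s)\,W_2(s,b')\,\partial_sW_1(a,s)\,ds\right\}\geq0 .
\]
Let $b'\to b$, which is permitted because $W_J(a,b)\neq0$ by (i). Then let $\theta\to1$. To justify the second limit, write $s=a+(b-a)\xi$ with $\xi\in[0,1)$. We have $|b-\theta s|\geq r-|s|\geq(1-\xi)(r-|a|)$, so $\kappa(\theta s)=O\{1/(1-\xi)\}$ uniformly in $\theta$, while $W_2(s,b)=O(1-\xi)$. Dominated convergence applies and gives the first half of (ii). Integration by parts in (\ref{eq:series}) yields $W_J(a,b)=\int_b^aW_1(a,s)\,\partial_sW_2(s,b)\,ds$, so the second half follows by exchanging the roles of $(a,W_1)$ and $(b,W_2)$. This completes the induction.

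Since $W_J(a,\cdot)$ is starlike about $a$, Lemma \ref{lem:gibbs} shows that $\partial_bW_J(a,b)\neq0$ for $b\neq a$. For the last claim of the theorem, let $J_2$ consist of the members of $J$ in the category of $j$, and let $J_1=J\setminus J_2$. If $J_1$ is empty, then $g_j(b)-W_J/W_{J\setminus j}=g_j(a)$. Otherwise put $u=W_{J_1}(a,\cdot)$ and $v=W_{J_2\setminus j}(\cdot,b)$. Then
\[
W_{J\setminus j}(a,b)=\int_a^bvu'\,ds,\qquad W_J(a,b)=\int_a^b\{g_j(b)-g_j(s)\}\,vu'\,ds ,
\]
and the claim follows from Lemma \ref{lem:gibbs} with $\kappa=g_j$, because $g_j$ has convex range.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For (a), let $D$ be the strip $|\im z|<\pi/2$, and note that $g_i(z)=e^z/(e^z+e^{\mu_i})$. The exponential function maps $D$ one-to-one onto the right half-plane. The M\"obius map $w\mapsto w/(w+e^{\mu_i})$ has its pole in the open left half-plane, so it maps the right half-plane onto a disc. By Theorem \ref{thm:conformal}, $W(-B,B)\neq0$ for every $B>0$ and every $\bs\mu\in D^n$. We have
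\begin{equation}\label{eq:logistic}
|f(x+\mathrm iy)|=\frac1{2(\cosh x+\cos y)}\leq\frac{f(x)}{\cos^2(y/2)}\leq e^{y^2/2}f(x)\qquad(|y|\leq\pi/2),
\end{equation}
so $W(-B,B)\to L$ locally uniformly on $D^n$ as $B\to\infty$. The limit is positive at real points. By Hurwitz's theorem it has no zeros in the connected set $D^n$.

For (b), let $B=C_0(M+\sqrt{\log n})$ with $C_0$ large, and let $\sigma=1/(4B)$. Write $\bs\mu=\bl m+\mathrm i\bl w$, and suppose that $\|\bl m\|_\infty\leq M$ and $\|\bl w\|_\infty\leq\sigma/2$. Where the arguments of $W_J$ are omitted below, they are $(-B,B)$. By Lemma \ref{lem:domain} and Theorem \ref{thm:conformal}, every $W_J$ is nonzero. It remains to show that latent values outside $(-B,B)$ cannot cancel $W$. We do this by bounding the effect of deleting one observation, a device familiar from the study of lattice gases \citep{ss05}.

Let $j$ have the largest outcome in $J$. For $|\omega|<1$, let $r(\omega)$ be the ratio $W_J/W_{J\setminus j}$ at the mean vector $\bl m+2\omega\bl w$. Lemma \ref{lem:domain} applies to all of these means. By Theorem \ref{thm:conformal}, $r$ is analytic, has no zeros, and is bounded by the diameter of $g_j(D_B)$. This diameter is less than 2, because $|\Phi(x+\mathrm iy)-\Phi(x)|\leq1/4$ for $|y|\leq1/2$, where $\Phi$ is the normal distribution function. Harnack's inequality for the positive harmonic function $\log(2/|r|)$ gives
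\[
|r(\mathrm i/2)|\geq r(0)^3/4 .
\]
At $\omega=0$ the means are real, and $r(0)=\E[\Phi(B-m_j)-\Phi(Z_*-m_j)]$. Here $Z_*$ is the maximum of $-B$ and the $Z_i$ with $i\in J$ and $y_i<y_j$, and the expectation is conditional on the variables in $J\setminus j$ being correctly ordered and in $(-B,B)$. Put $t=M+\sqrt{2\log(2n)}$ and take $C_0$ large enough that $B\geq t+1$. Lemma \ref{lem:tail} gives $\Pr(Z_*>t)\leq2n\{1-\Phi(t-M)\}\leq1/2$, so $r(0)\geq\phi(t+1+M)/2$. It follows that at the mean vector $\bs\mu$,
\begin{equation}\label{eq:delete}
|W_J/W_{J\setminus j}|\geq\zeta:=\exp\{-C_1(M+\sqrt{\log n})^2\},
\end{equation}
where $C_1$ does not depend on $C_0$. By the reflection $\bl z\mapsto-\bl z$, the same bound holds if $j$ has the smallest outcome in $J$.

Now split the integral (\ref{eq:L}) according to the sets $J_-=\{i:z_i<-B\}$ and $J_+=\{i:z_i>B\}$. With $J$ denoting the remaining indices,
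\[
L(\bs\mu)=\sum_{J_-,J_+}W_{J_-}(-\infty,-B)\;W_J\;W_{J_+}(B,\infty),
\]
where the outer factors are the ordered integrals over the two half-lines. The sum is over disjoint sets such that $J_-$ is closed under passing to a smaller outcome and $J_+$ under passing to a larger one. Each such $J$ is reached from $\{1,\ldots,n\}$ by repeatedly deleting an index with the largest or smallest remaining outcome. So (\ref{eq:delete}) gives $|W_J|\leq\zeta^{-k}|W|$, where $k=|J_-|+|J_+|$. Since $|\phi(z-\mu_i)|\leq2\phi(z-m_i)$ for real $z$, the product of the outer factors is at most $\alpha^k$ in modulus, where $\alpha=2\{1-\Phi(B-M)\}$. Thus
\[
|L(\bs\mu)/W-1|\leq(1+2\alpha/\zeta)^n-1 .
\]
For a sufficiently large absolute constant $C_0$ we have $2n\alpha/\zeta\leq1/2$, and the right side is less than one. This proves (b) with $c_0=1/(8C_0)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:deriv}]
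Let $r=\rho/\|\bl w\|_\infty$. By Theorem \ref{thm:main}, used with $M+1$ in place of $M$ in the normal case, the function
\[
h(\omega)=l(\bs\mu+\omega\bl w)-l(\bs\mu)-\omega\,\bl w^\top\nabla l(\bs\mu)=\sum_{m\geq2}h_m\omega^m
\]
is analytic for $|\omega|<r$. The inequality $|f(x+\mathrm iy)|\leq e^{y^2/2}f(x)$ is an equality for normal errors, and is (\ref{eq:logistic}) for logistic errors. It gives
\[
|L(\bs\mu+\omega\bl w)|\leq e^{r^2\|\bl w\|^2/2}L(\bs\mu+\bl w\re\omega).
\]
On $\mathbb R^n$ the function $l$ is concave by Pr\'ekopa's theorem, since $S$ is convex and $f$ is log-concave. Hence $\re h\leq r^2\|\bl w\|^2/2$. Carath\'eodory's coefficient inequality, $|h_m|\leq2r^{-m}\sup\re h$, now gives $|h_m|\leq\|\bl w\|^2r^{2-m}$, which is the first claim. If $r\geq2$, summing the tail of the series at $\omega=1$ gives the second.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:laplace}]
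Here constants may depend on $p$, $M$ and $\gamma$. Let $\delta=1/(\rho\sqrt n)$, which tends to zero, and let $\bl s=\bl H^{1/2}(\bs\beta-\hat{\bs\beta})$. The vector $\bl w=\bl X(\bs\beta-\hat{\bs\beta})$ satisfies $\|\bl w\|\leq C\|\bl s\|$ and $\|\bl w\|_\infty\leq C\|\bl s\|/\sqrt n$. For large $n$ and $\|\bl s\|\leq\delta^{-1/4}$, Corollary \ref{cor:deriv} gives
\[
\psi(\bs\beta)-\psi(\hat{\bs\beta})=\|\bl s\|^2/2+P(\bl s)+O(\delta^2\|\bl s\|^4),
\]
where $P$ is a homogeneous cubic with $|P(\bl s)|\leq C\delta\|\bl s\|^3$. On this ball, therefore,
\[
e^{\psi(\hat{\bs\beta})-\psi(\bs\beta)}=e^{-\|\bl s\|^2/2}\left[1-P(\bl s)+O\{\delta^2(\|\bl s\|^4+\|\bl s\|^6)\}\right].
\]
Outside the ball, convexity gives $\psi(\bs\beta)-\psi(\hat{\bs\beta})\geq\delta^{-1/4}\|\bl s\|/4$, so that region contributes $O(\delta^2)$ to the integral and to the first moment. Since $P$ is odd, the integral over $\bl s$ is $(2\pi)^{p/2}\{1+O(\delta^2)\}$. The same expansion shows that the posterior mean of $\bl s$ is $O(\delta)$. Changing variables back to $\bs\beta$ proves both claims.
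\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Call the first two categories the lower half and the last two the upper half. The average of each half is independent of the deviations from that average, and the constraint within a half involves only the deviations. The difference between the two averages is $N(\delta,2/N)$. Hence for real $\delta$,
\begin{equation}\label{eq:clusters}
L=L_0^2\,\E[\Phi\{\sqrt{N/2}\,(\delta-V)\}].
\end{equation}
Here $L_0>0$ is the probability of the constraint within one half. The variable $V$ is the largest deviation in the lower half minus the smallest deviation in the upper half, each half being conditioned on its own constraint. Neither $L_0$ nor the law of $V$ depends on $\delta$. Since $\Phi$ is bounded on horizontal strips, both sides of (\ref{eq:clusters}) are entire, and the identity holds for complex $\delta$.

The variable $V$ is nonnegative and at most the sum of the ranges of the two halves. Consider the lower half $\bs Z\in\mathbb R^N$, with mean vector $\bs\mu$, conditioned on its constraint. The constraint set is a cone, so differentiating under a rescaling of $\bl z$ gives $\E[\bs Z^\top(\bs Z-\bs\mu)]=N$. On the cone $\bs\mu^\top\bl z\leq0$, so $\E[\|\bs Z\|^2]\leq N$, and both category averages are $O_p(1)$. Let $t$ be the maximum of the first category and $t'$ the minimum of the second. They lie between the two averages, so $|t|,|t'|\leq M/2$ with probability tending to one.

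Given the first category, the members of the second are independent $N(-M,1)$ variables truncated to $(t,\infty)$. If $t\geq-M/2$, their excesses over $t$ are stochastically smaller than exponential variables with rate $M/2$. Hence $\max_iZ_i-t=O_p(\log N/M)$, and symmetrically $t'-\min_iZ_i=O_p(\log N/M)$. It follows that $\sqrt N\,V\to0$ in probability.

Consequently $\E[\Phi(z-\sqrt{N/2}\,V)]\to\Phi(z)$ locally uniformly in $z\in\mathbb C$. The entire function $\Phi$ has finite order and is not the exponential of a polynomial, so it has a zero $z_0$ by Hadamard's theorem. By Hurwitz's theorem, (\ref{eq:clusters}) vanishes at some $\delta=\sqrt{2/N}\{z_0+o(1)\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:algorithm}]
Lemma \ref{lem:tail} gives $1-\epsilon/8\leq W(-B,B)/L(\bs\mu)\leq1$. It therefore suffices to treat the problem restricted to $(-B,B)^n$, with error $\epsilon/2$.

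We use the following facts from numerical analysis. Suppose that a function is analytic and bounded by $H$ inside the Bernstein ellipse with parameter $1+\delta$ around an interval. Then its Chebyshev interpolant of degree $q$ has error at most $4H\delta^{-1}(1+\delta)^{-q}$ on the interval. The interpolation operator has supremum norm at most $\Lambda=1+\log(q+1)$ \citep[Theorems 8.2 and 15.2]{trefethen13}. The Clenshaw--Curtis rule with $Q+1$ nodes is exact for polynomials of degree $Q$. Its weights are positive \citep{imhof63} and can be computed in $O(Q\log Q)$ operations \citep{waldvogel06}. Below, $\eta=e^{-\lambda}$ with $\lambda=C_1B^2\log B$, where $C_1$ is a large constant chosen last. The other constants do not depend on $C_1$ until we count operations.

\smallskip\noindent\emph{Interpolation.}
Let $N=|J|$. Separating the largest latent variable shows that $\partial_bW_J=\sum_jf(b-\mu_j)W_{J\setminus j}$, where $j$ ranges over the top category of $J$. So
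\begin{equation}\label{eq:h}
e^{h_J(a,b)}=\sum_jf(b-\mu_j)\int_{S_{J\setminus j}\cap(0,1)^{N-1}}\prod_{i\in J\setminus j}f\{a+(b-a)\xi_i-\mu_i\}\,d\bs\xi .
\end{equation}
The right side is analytic on $D_B^2$ and positive on $[-B,B]^2$. It is nonzero for $a=b$ by inspection, and for $a\neq b$ by Lemma \ref{lem:domain} and Theorem \ref{thm:conformal}. Hence $h_J$ is analytic on $D_B^2$.

The volumes of the regions in (\ref{eq:h}) sum to a number between $1/N!$ and $N$. Also $|U(z-\mu_i)|\leq CB^2$ on $D_B$, and $\log N\leq B^2$. Therefore
\begin{equation}\label{eq:hbound}
\re h_J\leq CNB^2\ \text{ on }D_B^2,\qquad h_J\geq-CNB^2\ \text{ on }[-B,B]^2 .
\end{equation}
Apply the Borel--Carath\'eodory inequality on discs of radius $\sigma$ centered at points of $[-B,B]$. It gives $|h_J|\leq CNB^2$ when one argument is in $[-B,B]$ and the other is within $\sigma/2$ of that interval. This neighborhood contains a Bernstein ellipse with parameter $1+c/B^2$. Interpolating in one variable and then in the other, we find that the product Chebyshev interpolant of $h_J$ has error at most
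\[
(1+\Lambda)\,CNB^4e^{-cq/B^2}.
\]
With $q=\lceil CB^2\lambda\rceil$, this is at most $\eta$ for every $J$.

\smallskip\noindent\emph{Quadrature.}
Fix $a,b\in[-B,B]$. The exact integrand in (\ref{eq:merge}) is analytic for $\xi$ within distance $\sigma/(2B)$ of $[0,1]$. By (\ref{eq:hbound}) it is bounded there by $e^{CNB^2}$, and its integral is at least $e^{-CNB^2}$. The error of the Clenshaw--Curtis rule on $[0,1]$ is at most twice the error of any polynomial approximation of degree $Q$. With $Q=\lceil CNB^2\lambda\rceil$, the rule applied to the exact integrand therefore gives $h_J(a,b)$ to within $\eta$. The same holds for the logarithm of the final integral,
\begin{equation}\label{eq:root}
W(-B,B)=(2B)^n\int_0^1\xi^{n-1}e^{h(-B,\,-B+2B\xi)}\,d\xi ,
\end{equation}
in which $h$ denotes $h_J$ at the root.

\smallskip\noindent\emph{Accumulation of errors.}
Let $\tilde h_J$ be the interpolant of the computed table, and let $E_J$ be the maximum of $|\tilde h_J-h_J|$ on $[-B,B]^2$. At a leaf, $E_J\leq\eta$. At any other node, substituting $\tilde h_{J_1}$ and $\tilde h_{J_2}$ changes the logarithm of the quadrature sum by at most $E_{J_1}+E_{J_2}$, because all of its terms are nonnegative. Hence
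\[
E_J\leq\Lambda^2(E_{J_1}+E_{J_2}+\eta)+\eta .
\]
The tree has depth $d=\lceil\log_2K\rceil\leq3B^2$, and by induction $E_J\leq(4\Lambda^2)^d\eta$ at every node. Since $\log(4\Lambda^2)\leq C(\log B+\log C_1)$ and $\log(K/\epsilon)\leq B^2$, a sufficiently large $C_1$ gives
\begin{equation}\label{eq:E}
\eta\leq\epsilon/(100K)\quad\text{and}\quad E_J\leq\epsilon/(100K)\ \text{ for all nodes }J .
\end{equation}
With (\ref{eq:root}), this proves the accuracy claimed in (a).

A table has $O(q^2)$ entries. At a leaf, each costs $O(N)$ operations by (\ref{eq:parallel}). At any other node, each requires $O(Q)$ evaluations of the univariate polynomials $\tilde h_{J_1}(a,\cdot)$ and $\tilde h_{J_2}(\cdot,b)$. These are given by a row and a column of the tables, and each evaluation costs $O(q)$ by the barycentric formula. A node thus costs $O(q^3Q)=O(NB^{16}\log^4B)$. The sizes of the nodes sum to at most $n(d+1)=O(nB^2)$, and sorting $\bl y$ costs $O(nB^2)$. The total is $O(nB^{19})$.

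\smallskip\noindent\emph{Simulation.}
Let $t_0=-B$ and $t_k=\max_{i\in I_k}Z_i$. Given $\bs Z\in S\cap(-B,B)^n$, the density of $(t_1,\ldots,t_K)$ is proportional to $\prod_k(\partial_bW_{I_k})(t_{k-1},t_k)$ on $t_0<t_1<\cdots<t_K<B$. So $t_K=-B+2B\xi$, where $\xi$ has density proportional to the integrand of (\ref{eq:root}). Consider a node whose children consist of the categories $k,\ldots,m$ and $m+1,\ldots,k'$. Given $t_{k-1}=a$, $t_{k'}=b$ and the maxima outside this range, we have $t_m=s_\xi$, where $\xi$ has density proportional to the integrand of (\ref{eq:merge}). Descending the tree thus produces all of the $t_k$ in $K$ univariate draws. By (\ref{eq:E}), using the interpolants changes each conditional law by at most $4\epsilon/(100K)$ in total variation, and the joint law by at most $\epsilon/25$.

Each draw is made by rejection. By (\ref{eq:h}), the first partial derivatives of $h_J$ on $[-B,B]^2$ are bounded by $CNB$. The exact exponent in (\ref{eq:merge}) or (\ref{eq:root}) is therefore Lipschitz in $\xi$ with constant $CNB^2$. Divide $[0,1]$ into $\lceil CNB^2\rceil$ equal cells, so that the interpolated exponent varies by at most 2 on each. On each cell, bound the exponent by its midpoint value plus 2, and bound the factor $\xi^{|J_1|-1}(1-\xi)^{|J_2|-1}$, or $\xi^{n-1}$, by its maximum. This factor is a power, less than $N$, of a nonnegative concave function. Its average on a cell is therefore at least $1/N$ times its maximum there. The piecewise constant envelope has acceptance probability at least $e^{-4}/N$, so the expected cost of the draw is $O(NB^2q^2)$.

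Finally, the categories are independent given the maxima. Within $I_k$, choose the index $j$ with $Z_j=t_k$ with probability proportional to $f(t_k-\mu_j)/\{g_j(t_k)-g_j(t_{k-1})\}$. Draw the other variables independently from their distributions truncated to $(t_{k-1},t_k)$. This step is exact and takes $O(n)$ operations, which proves (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:posterior}]
Rescale so that $\tau=1$. Call a quantity polynomial if it is bounded by a fixed power of $p+R+\log(n/\epsilon)$. We have $-\nabla^2l=\bl I_n-{\rm Var}[\bs Z\mid\bs Z\in S]$ and $l$ is concave, so the function (\ref{eq:psi}) satisfies
\begin{equation}\label{eq:hessian}
\bl I_p\preceq\nabla^2\psi\preceq(1+nR^2)\bl I_p .
\end{equation}
By Theorem \ref{thm:algorithm}(a), $\psi(\bs\beta)$ can be evaluated to within $\eta$ at a cost of $n$ times a polynomial, provided that $\|\bs\beta\|$ and $\log(1/\eta)$ are polynomial. By (\ref{eq:hessian}) and finite differences, the same is true of $\nabla\psi$.

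We use the following known result. Suppose that a convex body in $\mathbb R^d$ lies between two given concentric balls with radii $r_1<r_2$. Then a point within total variation distance $\delta$ of uniform on the body can be generated with a number of operations and membership queries bounded by a polynomial in $d$, $\log(r_2/r_1)$ and $\log(1/\delta)$. This is obtained by ellipsoidal rounding \citep[Chapter 4]{gls88} followed by hit-and-run \citep{lv06}. We reduce our problem to this one, and then allow for the fact that $\psi$ is known only approximately.

\smallskip\noindent\emph{Locating the mode.}
Run the ellipsoid method on the ball of radius $R+1$, using gradients accurate to $1/\{4(R+1)\}$. A gradient cut at $\bs\beta$ discards only points of this ball at which $\psi\geq\psi(\bs\beta)-1/2$. On the ball of radius $(1+nR^2)^{-1/2}$ about $\hat{\bs\beta}$ we have $\psi\leq\min\psi+1/2$. By comparison of volumes, some point of that small ball is discarded within $O\{p^2\log(nR)\}$ steps. Comparing function values computed to within $1/2$, we obtain a point $\bs\beta_0$ with $\psi(\bs\beta_0)\leq\min\psi+2$. Let $m_0$ be the computed value of $\psi(\bs\beta_0)$, minus 3. Draw $\theta$ uniformly on $[0,1]$ and put $\chi=\psi-m_0+\theta$. Then $\chi\geq0$ and $\chi(\bs\beta_0)\leq5$, and for each $\theta$ the posterior density is proportional to $e^{-\chi}$.

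\smallskip\noindent\emph{Reduction to a convex body.}
Convexity and a dilation about $\hat{\bs\beta}$ give $\int e^{-(\chi-\min\chi)/2}\leq2^p\int e^{-(\chi-\min\chi)}$. The posterior probability that $\chi>k$ is therefore at most $2^pe^{-(k-5)/2}$. Choose an integer $k\geq10$, of order $p+\log(1/\epsilon)$, for which this is at most $\epsilon/4$. Define the convex body
\[
\mathcal K=\{(\bs\beta,\bl w)\in\mathbb R^{p}\times\mathbb R^{k^2}:\ \chi(\bs\beta)\leq k,\ \ \|\bl w\|\leq1-\chi(\bs\beta)/k^2\}.
\]
By (\ref{eq:hessian}), $\|\bs\beta_0-\hat{\bs\beta}\|\leq2$, and $\mathcal K$ lies between the balls about $(\bs\beta_0,\bl 0)$ with radii $1/\{3(1+nR^2)\}$ and $\sqrt{2k}+3$. Under the uniform distribution on $\mathcal K$, the density of $\bs\beta$ is proportional to $(1-\chi/k^2)^{k^2}$ on $\{\chi\leq k\}$. Accept such a draw with probability
\[
e^{-1-\chi}(1-\chi/k^2)^{-k^2},
\]
which is an increasing function of $\chi\in[0,k]$ with values in $[1/e,1]$. An accepted draw has the posterior distribution conditioned on $\chi\leq k$. Use the approximate uniform sampler for $O\{\log(1/\epsilon)\}$ attempts, returning $\bs\beta_0$ if all are rejected. With polynomial work, this adds an error of at most $\epsilon/4$.

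\smallskip\noindent\emph{Approximate evaluation.}
Once $\bs\beta_0$ and $m_0$ are fixed, this procedure uses $\psi$ and $\theta$ only through at most $T$ comparisons of $\psi(\bs\beta)+\theta$ with a threshold, where $T$ is polynomial. Queries outside the outer ball are answered directly, so every $\bs\beta$ involved has polynomial norm. Condition on all random numbers other than $\theta$. Each comparison is then determined by the answers to the earlier ones, so there are fewer than $2^T$ possible comparisons. For each, the probability that $\psi(\bs\beta)+\theta$ is within $\eta$ of the threshold is at most $2\eta$. Take $\eta=\epsilon2^{-T-3}$. Evaluating $\psi$ to within $\eta$ then changes the output with probability at most $\epsilon/4$, and $\log(1/\eta)$ is polynomial.

Given the resulting $\bs\beta$, draw $\bs Z$ by Theorem \ref{thm:algorithm}(b) with error $\epsilon/4$. The four errors sum to at most $\epsilon$, and the expected cost is $n$ times a polynomial.
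\end{proof}

\end{document}
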